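# An Order Barrier for Integral Penalty Transcription of Dynamic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the penalty-barrier finite element method of Neuenhofen and Kerrigan computes the solution of a smooth, regular optimal control problem. Elements of degree $p$ approximate such a solution to order $p$, but the method generally falls short of this order. For a generic nonlinear problem with $n$ states and $m$ controls, the best order obtainable by tuning the penalty and barrier parameters is
$$\frac{2n+2m}{3n+2m}\,p+O(1).$$
The lower bound on the error holds for every critical point of the discrete problem, with exact integrals or with Gauss quadrature. Under a further rank condition we find the optimal exponent exactly, and we prove matching upper and lower bounds for the error as a function of the mesh size and the penalty parameter.

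## 1. Introduction

### 1.1. A Benign Class of Dynamic Optimization Problems

Let $\Omega:=(0,t_E)$. We consider the problem
$$
\min_{x=(y,z)} F(x):=\int_\Omega f(x(t),t)\,dt\quad\text{subject to}\quad y(0)=y_0,\quad \dot y=g(x,t),\quad z\ge 0,\tag{DOP}
$$
with states $y(t)\in\mathbb R^n$, controls $z(t)\in\mathbb R^m$ and solution $x^\star$.

The Penalty-Barrier Finite Element method (PBF) of Neuenhofen and Kerrigan [11] minimizes
$$
\Phi(x):=F(x)+\frac{r(x)}{2\omega}+\tau\,\Gamma(x),\qquad 0\le\tau\le\omega,
$$
where
$$
r(x):=\int_\Omega|\dot y-g(x,t)|^2\,dt+|y(0)-y_0|^2,\qquad \Gamma(x):=-\sum_{i=1}^m\int_\Omega\log z_{[i]}\,dt .
$$
The trial space $\mathcal X_{h,p}$ consists of the piecewise polynomials of degree at most $p$ on a quasi-uniform mesh of size $h$. The component $y$ is continuous, while $z$ may jump. We take $p\ge2$.

The theory in [11] is designed for difficult problems. It bounds the optimality gap and the residual $r(x_h)$ of the computed trajectory $x_h$, but not its distance from $x^\star$. We ask about that distance in the easiest case, where the solution is smooth, the inequalities are inactive and the second variation is coercive. *Is there a choice of $\omega$ and $\tau$ for which $x_h$ converges with order $p$? If not, what is the best order?*

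### 1.2. Contributions

For $0\le j\le p$ define
$$
s_j:=p-j,\qquad q_j:=p+\lfloor jm/n\rfloor,\qquad S_j:=\min\{h^{s_j},\,h^{2q_j-s_j}/\omega\}.
$$
Let $J$ be the largest $j$ with $q_j\le 2s_j$, so that $J\le p/2$. Put
$$
\kappa:=q_J,\qquad S:=\max_{0\le j\le J}S_j,\qquad 
\alpha:=\min_{0\le j\le J}\max\Big\{s_j,\;q_j-\frac{s_j}2\Big\},\qquad \bar\alpha:=\frac{2n+2m}{3n+2m}\,p .
$$
Taking $j=1$ shows that $\alpha<p$ exactly when $p\ge2+2\lfloor m/n\rfloor$. If there are fewer controls than states, this includes every $p\ge2$.

Our results are the following.

- **An order barrier** (Theorem 2). Let $\alpha<p$. On a generic problem the $L^2$ error is at least a constant times $h^\alpha$, however $\omega$ and $\tau$ tend to zero. We have $|\alpha-\bar\alpha|<1$, and an order above $\bar\alpha-1$ is attained. Under a rank condition, the order $\alpha$ itself is attained.
- **An error law** (Theorem 1). Under the same rank condition and for $\omega\ge h^{\kappa-1/2}$, the error is bounded above and below by multiples of $\omega+S$, up to an additive term $O(h^p)$.
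- **A limit on what gap and residual reveal** (Corollary 1). With $\omega=h^\kappa$, the optimality gap and $r(x_h)^{1/2}$ are both $O(h^\kappa)$, where $\kappa\ge p$. The control then converges only with order $\kappa/2+O(1)$.

Table 1 lists some values of $\alpha$.

| $p$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $n=1$ | 2 | 3 | 7/2 | 4 | 5 | 8 |
| $n=2$ | 3/2 | 2 | 3 | 4 | 5 | 15/2 |
| $n>p/2$ | 3/2 | 2 | 3 | 7/2 | 4 | 7 |

*Table 1. The exponent $\alpha$ for one control.*

### 1.3. Motivation from a Count of Coefficients

The following informal argument explains the exponents. It is not used in the proofs.

On a mesh interval, the Taylor polynomial of $x^\star$ leaves a residual of size $h^p$. Altering the $j$ highest coefficients of the control supplies $jm$ unknowns, and each further order of the residual costs $n$ equations. The residual can therefore be reduced to $h^{q_j}$.

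Altering one more coefficient by an amount $a$ moves the control by $ah^{s_j}$ and removes part of the remaining residual. The method thus minimizes an expression like
$$h^{2s_j}a^2+\omega^{-1}h^{2q_j}(1-a)^2,$$
and the resulting displacement of the control is of size $S_j$. As $\omega$ decreases, the coefficients of the control are given up one after another to reduce the residual. Increasing $\omega$ prevents this, at the price of a bias of size $\omega$.

### 1.4. Literature on Integral Penalty Methods

Integral penalties for the dynamics go back to Balakrishnan [3]. The closest earlier error analysis known to us is by Chen, Mills, Sun and Yost [6]. For linear-quadratic regulators, they show that an angle condition on the finite element spaces is necessary and sufficient for the penalty parameter and the mesh size to be independent in the error bounds. We compute how the two parameters interact, and we allow nonlinear problems.

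Hager [7] analyzes multiplier methods and points out the danger of a penalty that is too strong for the mesh. This is a form of locking [2]. Least-squares penalties for elliptic control problems are studied in [4]. For boundary penalties, Babuška [1] obtained upper bounds of reduced order by balancing the bias against the penalized approximation error. The analogous balance here is $\omega+h^p/\sqrt\omega$, which gives order $2p/3$. Such an upper bound leaves open whether any order is really lost.

For PBF, an order of about $p/2$ for the gap and the residual is proved in [11]. The thesis [10] develops the analysis of these measures further, and related integrated residual methods appear in [13, 14]. We know of no earlier lower bound on the trajectory error that holds for all choices of the penalty parameter. For comparison, Radau collocation on smooth coercive problems loses at most a bounded number of orders, under the hypotheses of [8].

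Two ingredients of our proofs are classical. Section 2 uses the coercivity of the augmented Lagrangian; see [7]. The count in Section 1.3 and the term *normal* come from Hermite–Padé approximation [9], and a similar count underlies geometric Hermite interpolation [5].

### 1.5. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and also of $L^2(\Omega)^n\times\mathbb R^n$. A function $\psi$ is identified with the pair $(\psi,0)$. A subscript $T$ restricts these to a mesh interval $T$. The solution space is $\mathcal X:=H^1(\Omega)^n\times L^2(\Omega)^m$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the problem, on $p$ and on the quasi-uniformity constant. An $O(1)$ in an order of convergence depends only on $n$ and $m$. All estimates are asserted for sufficiently small $h$ and $\omega$, with no relation between the two unless one is stated.

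Let $A:=g_y(x^\star,\cdot)$ and $B:=g_z(x^\star,\cdot)$. For $\xi=(\eta,\zeta)$ put
$$L\xi:=\dot\eta-A\eta-B\zeta,\qquad \mathcal L\xi:=(L\xi,\eta(0)).$$

Near a base point $t$ we use the elapsed time $\theta$ as the variable. The base point of a mesh interval is its left endpoint. We need four local objects.

- $R_t$ is the Taylor polynomial of degree $p$ of $x^\star$ at $t$, minus $x^\star$.
- $V_j$ is the space of polynomial pairs $(\eta,\zeta)$ of degree at most $p$ with $\eta=O(\theta)$ and $\zeta=O(\theta^{s_j+1})$. Its dimension is $np+mj$. We write $|\xi|$ for the Euclidean norm of the coefficients.
- $M_{j,q}(t):V_j\to\mathbb R^{nq}$ sends $\xi$ to the Taylor coefficients of $L\xi$ of orders $0,\dots,q-1$. The map $M_{0,p}(t)$ is block triangular and always bijective.
- When $M_{j,q}(t)$ is onto, the smallest attainable leading coefficient of the residual is
$$d_{j,q}(t):=\min\{|w| : L(R_t+\xi)=w\theta^q+O(\theta^{q+1})\text{ for some }\xi\in V_j\}.$$

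Since $nq_j\le\dim V_j<n(q_j+1)$, we call level $j$ *normal at $t$* if $M_{j,q_j}(t)$ is onto and $M_{j,q_j+1}(t)$ is injective.

### 1.6. Assumptions

The following assumptions hold throughout.

- **(A.1)** The functions $f,g$ are $C^\infty$. The trajectory $x^\star\in C^\infty(\overline\Omega)$ is feasible, and $z^\star>0$ on $\overline\Omega$.
- **(A.2)** There is a smooth costate $\lambda\not\equiv0$ such that $H:=f-\lambda\cdot g$ satisfies $\nabla_yH=\dot\lambda$ and $\nabla_zH=0$ along $x^\star$, and $\lambda(t_E)=0$.
- **(A.3)** $\int_\Omega\nabla_x^2H(x^\star,t)[\xi,\xi]\,dt\gtrsim\|\xi\|_{\mathcal X}^2$ whenever $\mathcal L\xi=0$.
- **(A.4)** $M_{j+1,q_j}(t)$ is onto for all $t\in\overline\Omega$ and $0\le j<p$.
- **(A.5)** At some time $t_\circ\in\Omega$, each level $1\le j\le J$ is normal and $d_{j+1,q_j}(t_\circ)<d_{j,q_j}(t_\circ)$.

The last assumption is used only where it is named.

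- **(A.6)** The levels $1,\dots,J+1$ are normal at every $t\in\overline\Omega$.

Assumptions (A.1)–(A.3) describe a regular local minimizer. Assumptions (A.4) and (A.5) are generic on any horizon: they survive small perturbations, and an arbitrarily small smooth perturbation of the data makes them true. Assumption (A.6) also survives small perturbations, and it can be met for every $n,m,p$. These facts are proved in Appendix A. We do not claim that (A.6) is generic, because a determinant may change sign along the trajectory.

### 1.7. Outline

Section 2 rewrites $\Phi$ around $x^\star$. Section 3 constructs comparison and test functions. Section 4 proves the error bounds and the main theorems. Section 5 checks the assumptions on an example, and Section 6 concludes.

## 2. Reformulation around the Exact Solution

For $x\in\mathcal X$ write $e=(e_y,e_z):=x-x^\star$ and
$$N(x):=g(x,\cdot)-g(x^\star,\cdot)-Ae_y-Be_z,\qquad G(x):=\mathcal Le-N(x).$$
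Then $r(x)=\|G(x)\|^2$. With $\mu:=(\lambda,\lambda(0))$, define
$$\rho(x):=G(x)-\omega\mu,\qquad D(x):=F(x)-F(x^\star)+\langle\mu,G(x)\rangle.$$
Completing the square gives
$$\Phi(x)=F(x^\star)-\frac\omega2\|\mu\|^2+D(x)+\tau\Gamma(x)+\frac{\|\rho(x)\|^2}{2\omega}.\tag{1}$$
Integration by parts and (A.2) give
$$D(x)=\int_\Omega\big(H(x,t)-H(x^\star,t)-\nabla_xH(x^\star,t)\cdot e\big)\,dt.\tag{2}$$

Let $\mathcal B:=\{x\in\mathcal X:\|e\|_\infty\le\delta\}$, where $\delta$ is so small that $z$ stays uniformly positive. On $\mathcal B$ we have $|N(x)|\lesssim|e|^2$ pointwise and $|D(x)|\lesssim\|e\|^2$. Moreover, $\Gamma$ is Lipschitz on $\mathcal B$ with respect to $\|\cdot\|$.

**Lemma 1 (Coercivity).** *If $\delta$ is small enough, there are $c,C>0$ such that*
$$D(x)\ge c\|e\|_{\mathcal X}^2-C\big(\|\rho(x)\|^2+\omega^2\big)\qquad\text{for all }x\in\mathcal B.$$

*Proof.* Solve the linear initial value problem $\mathcal L(\eta,0)=\mathcal Le$. Then $\|\eta\|_{H^1}\lesssim\|\mathcal Le\|$, and (A.3) applies to $e-(\eta,0)$. Taylor expansion in (2) and Young's inequality yield
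$$D(x)\ge c\|e\|^2_{\mathcal X}-C\|\mathcal Le\|^2-C\delta\|e\|^2.$$
Now use $\|\mathcal Le\|\lesssim\|\rho(x)\|+\omega+\delta\|e\|$ and decrease $\delta$. ∎

We fix such a $\delta$. A *discrete minimizer* is a minimizer of $\Phi$ on the compact set $\mathcal B\cap\mathcal X_{h,p}$. A *critical point* is any $x_h\in\mathcal X_{h,p}$ at which the restriction of $\Phi$ to $\mathcal X_{h,p}$ has zero derivative. From now on,
$$e:=x_h-x^\star,\qquad\rho:=\rho(x_h),\qquad E:=\|e\|+\omega+h^p.$$
On each mesh interval $e-R_t$ is a polynomial, so the inverse inequality gives
$$\|e\|_\infty\lesssim h^{-1/2}\big(\|e\|+h^{p+1}\big).\tag{3}$$

**Lemma 2 (Stationarity).** *A critical point in $\mathcal B$ satisfies*
$$|\langle\rho,\mathcal L\xi\rangle|\lesssim\omega E\|\xi\|+\|\rho\|\,\|e\|\,\|\xi\|_\infty\qquad\text{for all }\xi\in\mathcal X_{h,p}.$$

*Proof.* By (1), $\langle\rho,G'(x_h)\xi\rangle=-\omega\,(D'(x_h)\xi+\tau\Gamma'(x_h)\xi)$. By (2) and $\tau\le\omega$, the right side is $O(\omega E\|\xi\|)$. Finally, $G'(x_h)\xi-\mathcal L\xi$ is pointwise $O(|e||\xi|)$. ∎

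## 3. Finite Element Constructions

### 3.1. Corrections on One Interval

Let $\Pi_j$ be the orthogonal projection in $L^2(T)^n$ onto the complement of $LV_j$.

**Lemma 3 (Local Correction).** *Let the base point of $T$ lie in a fixed compact set on which $M_{j,q}$ is onto, and let $\phi\in C^q(\overline T)^n$.*

*(a) There is $\xi\in V_j$ with $|\xi|\lesssim\|\phi\|_{C^q}$ and $\|\phi+L\xi\|_{L^\infty(T)}\lesssim h^q\|\phi\|_{C^q}$.*

*Suppose in addition that $q=q_j$ and that level $j$ is normal on this set. Then:*

*(b) The bounds in (a) hold for the $\xi\in V_j$ with $\phi+L\xi=\Pi_j\phi$. The Taylor coefficient of $\Pi_j\phi$ of order $k<q$ is $O(h^{q-k}\|\phi\|_{C^q})$.*

*(c) Every polynomial pair $u$ of degree at most $p$ satisfies $\|\Pi_jLu\|_T\lesssim h^{q_j-s_j}\|u\|_T$.*

*Proof.* Normalize $\|\phi\|_{C^q}=1$.

(a) The maps $M_{j,q}$ have uniformly bounded right inverses. Use one to cancel the first $q$ Taylor coefficients of $\phi$.

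(b) For $\xi'\in V_j$, let $a_k$ be the Taylor coefficients of $L\xi'$. Equivalence of norms on polynomials and injectivity of $M_{j,q+1}$ give
$$|T|^{-1/2}\|L\xi'\|_T\ge c\sum_{k\le q}h^k|a_k|-Ch^{q+1}|\xi'|\gtrsim h^q|\xi'|.$$
By (a), $\|\Pi_j\phi\|_T\lesssim h^{q+1/2}$. Apply the displayed inequality to the difference between the least-squares correction and the correction from (a). It shows that the least-squares correction is bounded.

Hence $\Pi_j\phi$ is bounded in $C^q$ and lies within $O(h^q)$ of its Taylor polynomial of degree $q-1$. That polynomial has $L^2(T)$ norm $O(h^{q+1/2})$. Equivalence of norms gives the remaining assertions.

(c) Modulo $V_j$, the pair $u$ consists of a constant state and the terms of its control up to degree $s_j$. These coefficients are $O(h^{-s_j-1/2}\|u\|_T)$. Apply (b) to the image of this reduced pair under $L$. ∎

### 3.2. Comparison Trajectories

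The local corrections can be joined into a function with a continuous state.

**Lemma 4 (Comparison Trajectory).** *Let $1\le i\le p$ and $q\ge p$, and let $M_{i,q}$ be onto on $\overline\Omega$. There are $\hat x\in\mathcal B\cap\mathcal X_{h,p}$ and a function $\psi$ with*
$$\mathcal L(\hat x-x^\star)=\omega\mu+\psi,\qquad\|\hat x-x^\star\|_\infty\lesssim\Delta:=\omega+h^{s_i+1},\qquad\|\psi\|_\infty\lesssim h^q.$$
*If $q=q_i$ and level $i$ is normal on $\overline\Omega$, they can be chosen so that also*
$$|\langle\psi,L\xi\rangle|\lesssim h^{2q_i-s_i}\|\xi\|\qquad\text{for all }\xi\in\mathcal X_{h,p}.\tag{4}$$

*Proof.* We construct $\hat e=\hat x-x^\star$ from left to right, starting with $\hat e_y(0)=\omega\lambda(0)$. Suppose that $a=\hat e_y(t)$ is known at the base point of $T$. On $T$ put
$$\hat e:=R_t+(a,0)+\xi,$$
where $\xi\in V_i$ is the correction from Lemma 3(a) for $\phi=L(R_t+(a,0))-\omega\lambda$. Put $\psi:=\phi+L\xi$. Then
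$$|\hat e_z|\lesssim h^{s_i+1}(1+|a|),\qquad|\psi|\lesssim h^q(1+|a|).$$
Gronwall's inequality for $L\hat e=\omega\lambda+\psi$ gives
$$\|\hat e_y\|_\infty\lesssim\omega+h^{s_i+1}(1+\|\hat e_y\|_\infty).$$
The last term is absorbed for small $h$, which proves the first claim.

In the normal case use Lemma 3(b) instead. Then $\langle\psi,L\xi\rangle_T=\langle\psi,\Pi_iL\xi\rangle_T$ for every $\xi\in\mathcal X_{h,p}$, and (4) follows from Lemma 3(c). ∎

For later use, note that
$$\rho(\hat x)=\psi-N(\hat x),\qquad \rho=\psi+\mathcal L(x_h-\hat x)-N(x_h).\tag{5}$$

### 3.3. Test Functions

The next lemma identifies the direction in which the penalty pulls the control away from $z^\star$. On an interval $T$ with base point $t$, write $\phi_T:=LR_t-\omega\lambda$.

**Lemma 5 (Test Function).** *Let $1\le j\le J$ and $q=q_j$. There is a fixed open interval $I\ni t_\circ$ with the following property. For each mesh interval $T\subset I$ there is $\xi_T\in V_{j+1}$ such that $\chi_T:=L\xi_T$ satisfies*
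$$|\xi_T|\lesssim1,\qquad\Pi_j\chi_T=\chi_T,\qquad\|\chi_T\|_{L^\infty(T)}\lesssim h^q,\qquad\langle\phi_T,\chi_T\rangle_T\gtrsim h^{2q}|T|.$$

*Proof.* Level $j$ is normal near $t_\circ$, so Lemma 3 applies there. Let $d:=d_{j,q}(t_\circ)$ and $d':=d_{j+1,q}(t_\circ)$, so that $d'<d$. Let $\xi_\circ\in V_{j+1}$ attain $d'$, with leading coefficient $w$. Define
$$\psi:=\Pi_j\phi_T,\qquad\psi':=\Pi_j(\phi_T+L\xi_\circ),\qquad\chi_T:=\psi-\psi'=-\Pi_jL\xi_\circ.$$
Lemma 3(b) provides $\xi_T$ and the first three properties.

Let $\Lambda$ be the monic Legendre polynomial of degree $q$ on $T$. It has the least $L^2(T)$ norm among monic polynomials of this degree, and $\|\Lambda\|_T\asymp h^{q+1/2}$. We claim that, as $(t,h,\omega)\to(t_\circ,0,0)$,
$$\liminf\frac{\|\psi\|_T}{\|\Lambda\|_T}\ge d,\qquad\limsup\frac{\|\psi'\|_T}{\|\Lambda\|_T}\le d'.\tag{6}$$

For the first inequality, write $\psi=\phi_T+L\xi$ with bounded $\xi\in V_j$. Along any sequence, pass to a subsequence on which $\xi$ converges. By Lemma 3(b), the Taylor coefficients of $\psi$ below order $q$ tend to zero. The limit of $\xi$ is therefore admissible in the definition of $d$, so the coefficient of order $q$ tends to a vector of length at least $d$. The Taylor remainder is $O(h^{q+1})$. The minimal property of $\Lambda$ now gives the inequality.

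For the second, the Taylor coefficients through order $q$ of both $\phi_T+L\xi_\circ$ and $w\Lambda$ tend to $(0,\dots,0,w)$. Since $M_{j,q}$ is onto, adding $L\xi$ with $\xi\in V_j$ and $|\xi|=o(1)$ makes those below order $q$ agree exactly. The resulting function is $w\Lambda+o(h^q)$, and the norm of $\psi'$ is no larger than its norm.

By (6), for $I$, $h$ and $\omega$ small enough,
$$\langle\phi_T,\chi_T\rangle_T=\langle\psi,\psi-\psi'\rangle_T\ge\|\psi\|_T\big(\|\psi\|_T-\|\psi'\|_T\big)\gtrsim h^{2q+1}.\qquad∎$$

## 4. Convergence

### 4.1. Upper Bounds

Let $x_h$ be a discrete minimizer, and let $\hat x$ and $\Delta$ be as in Lemma 4. We have $D(\hat x)\lesssim\Delta^2$ and $\tau|\Gamma(x_h)-\Gamma(\hat x)|\lesssim\omega(\|e\|+\Delta)$. Insert these bounds and Lemma 1 into $\Phi(x_h)\le\Phi(\hat x)$, using (1). Young's inequality gives
$$c\|e\|_{\mathcal X}^2-C\|\rho\|^2+\frac{\|\rho\|^2-\|\rho(\hat x)\|^2}{2\omega}\le C\Delta^2.\tag{7}$$

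**Proposition 1 (Energy Bound).** *For $0\le j<p$, every discrete minimizer satisfies*
$$\|e\|_{\mathcal X}^2+\frac{\|\rho\|^2}\omega\lesssim\omega^2+h^{2s_j}+\frac{h^{2q_j}+h^{4s_j}}\omega.$$

*Proof.* By (A.4), Lemma 4 applies with $(i,q)=(j+1,q_j)$. Then $\Delta=\omega+h^{s_j}$ and $\|\rho(\hat x)\|\lesssim h^{q_j}+\Delta^2$. Insert this into (7). ∎

The near-orthogonality (4) gives a sharper bound.

**Proposition 2 (Refined Bound).** *Assume (A.6). There is $K\ge1$ such that, for $\omega\ge Kh^\kappa$, every discrete minimizer satisfies $\|e\|_{\mathcal X}\lesssim\omega+S$.*

*Proof.* Let $j$ be the smallest index in $\{1,\dots,J+1\}$ with $h^{2(q_j-s_j)}\le\omega$. It exists because $2(q_{J+1}-s_{J+1})>q_{J+1}\ge\kappa$. Write $s=s_j$, $q=q_j$ and $\Delta=\omega+h^{s+1}$. We record four facts.

1. By minimality of $j$, we have $h^{s+1}=S_{j-1}\le S$.
2. We have $h^{2q-s}/\omega\le S$. For $j\le J$ the left side equals $S_j$. For $j=J+1$ it is at most $h^{q-s}\le h^{s+1}$.
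3. We have $h^q/\omega\le\max\{h,1/K\}$. For $j\ge J$ use $q\ge\kappa$. For $j<J$ use $q<2s$, which gives $q\ge2(q-s)+1$.
4. We have $\Delta^2\lesssim\omega$, because $2s+2\ge2s_J\ge\kappa$.

Take $\hat x$ from the normal case of Lemma 4 with $i=j$. By (5),
$$\|\rho\|^2-\|\rho(\hat x)\|^2=\|\rho-\psi\|^2+2\langle\psi,\,L(x_h-\hat x)-N(x_h)+N(\hat x)\rangle-\|N(\hat x)\|^2.$$
In (7), bound $\|\rho\|^2$ by $2\|\rho-\psi\|^2+O(\Delta^2)$. For small $\omega$, the term $\|\rho-\psi\|^2$ then has a positive coefficient and can be dropped. With (4) we obtain
$$\|e\|_{\mathcal X}^2\lesssim\Delta^2+\frac{h^{2q-s}}\omega(\|e\|+\Delta)+\frac{h^q}\omega(\|e\|^2+\Delta^2)+\frac{\Delta^4}\omega.$$
For large $K$, facts 3 and 4 give $\|e\|_{\mathcal X}\lesssim\Delta+h^{2q-s}/\omega$. Facts 1 and 2 finish the proof. ∎

### 4.2. Lower Bounds

We first show that the bias cannot cancel.

**Proposition 3 (Bias).** *Every critical point in $\mathcal B$ and every discrete minimizer satisfies $E\lesssim\|e\|+h^p$.*

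*Proof.* We begin with the estimate
$$\|\rho\|\lesssim\|e\|+h^p+\omega^{3/2}.\tag{8}$$
For a minimizer it follows from Proposition 1 with $j=0$. For a critical point, take $\hat x$ from Lemma 4 with $(i,q)=(1,p)$, and put $\xi=x_h-\hat x$. Then $\|\xi\|\lesssim E$ and $\|\xi\|_\infty\lesssim1$. Lemma 2 and (5) give
$$\|\rho\|^2\lesssim\omega E^2+\|\rho\|(\|e\|+h^p),$$
which implies (8).

Since $\lambda\not\equiv0$, we can fix $\varphi\in C_c^\infty(\Omega)^n$ with $\langle\lambda,\varphi\rangle=1$. Integration by parts gives
$$\omega=\langle Le-N(x_h)-\rho,\varphi\rangle\lesssim\|e\|+\|\rho\|.$$
Now use (8) and absorb $\omega^{3/2}$. ∎

The next estimate is the main step. It shows that each displacement predicted in Section 1.3 occurs.

**Proposition 4 (Forced Displacement).** *For $1\le j\le J$, every critical point in $\mathcal B$ satisfies*
$$E\gtrsim\min\{S_j,\,h^{(q_j+1)/2}\}.$$

*Proof.* Write $s=s_j$ and $q=q_j$, so that $q\le2s$. Suppose that
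$$E\le\epsilon\min\{h^s,h^{(q+1)/2}\},$$
where $\epsilon\in(0,1)$ will be fixed at the end. It suffices to prove $E\gtrsim h^{2q-s}/\omega$. All constants below are independent of $\epsilon$. Put $U:=Eh^s$, so that $U\le\epsilon h^q$.

*Step 1: a bound on the residual.* Take $\hat x$ from Lemma 4 with $i=j+1$ and this $q$, and let $\xi=x_h-\hat x$. Since $\omega\le E\le h^s$, we have $\|\hat x-x^\star\|_\infty\lesssim h^s$ and $\|\xi\|\lesssim h^s$. By (3),
$$\|N(x_h)\|+\|e\|\,\|\xi\|_\infty\lesssim h^{-1/2}E^2+U\lesssim h^q.$$
Lemma 2 and (5) now give $\|\rho\|^2\lesssim\omega U+h^q\|\rho\|$. Hence
$$\|\rho\|\lesssim h^q+\sqrt{\omega U}.\tag{9}$$

*Step 2: an upper bound from stationarity.* Take $\xi_T$ from Lemma 5 when $T\subset I$, and put $\xi_T=0$ otherwise. Let $\chi$ equal $L\xi_T$ on each $T$.

We construct a new function $\xi=(\eta,\zeta)\in\mathcal X_{h,p}$ from left to right, with $\eta(0)=0$. If $a$ is the value of $\eta$ at the base point of $T$, put
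$$\xi:=(a,0)+\xi^a+\xi_T\quad\text{on }T.$$
Here $\xi^a\in V_0$ is the correction of $L(a,0)$ to order $p$ given by Lemma 3(a). Then $\|\zeta\|_\infty\lesssim h^s$ and $\|L\xi-\chi\|_\infty\lesssim h^p\|\eta\|_\infty$. Gronwall's inequality yields
$$\|\xi\|_\infty\lesssim h^s,\qquad\|\mathcal L\xi-\chi\|\lesssim h^{p+s}\le U.$$
From Lemma 2 and (9) it follows that
$$|\langle\rho,\chi\rangle|\lesssim\omega U+\|\rho\|U\lesssim\omega U+h^qU+U^2\lesssim\omega U+\epsilon h^{2q}.\tag{10}$$

*Step 3: a lower bound from the polynomial degree.* On $T$, the function $u:=e-R_t$ is a polynomial pair of degree at most $p$, and
$$\rho=\phi_T+Lu-N(x_h).$$
We pair each of these three terms with $\chi$ and sum over the mesh. By Lemma 5, the first contributes at least $ch^{2q}$. For the second, use $\Pi_j\chi_T=\chi_T$, Lemma 3(c) and $\|u\|\lesssim E$. Its contribution is $O(h^{q-s}E\,h^q)=O(\epsilon h^{2q})$. The third contributes $O(E^2h^q)=O(\epsilon h^{2q})$. Therefore
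$$\langle\rho,\chi\rangle\ge(c-C\epsilon)h^{2q}.$$

For a sufficiently small fixed $\epsilon$, comparison with (10) gives $\omega Eh^s\gtrsim h^{2q}$. ∎

### 4.3. Order of Convergence

**Theorem 1 (Error Law).** *Assume (A.1)–(A.6), and let $\omega\ge h^{\kappa-1/2}$. Every discrete minimizer satisfies*
$$\|x_h-x^\star\|+h^p\;\asymp\;\|x_h-x^\star\|_{\mathcal X}+h^p\;\asymp\;\omega+\max_{0\le j\le J}\min\Big\{h^{p-j},\ \frac{h^{p+j+2\lfloor jm/n\rfloor}}\omega\Big\}.$$

*Proof.* The right side is $\omega+S$, and $S_0=h^p$. The upper bounds follow from Proposition 2. By Proposition 3, it remains to prove $E\gtrsim S_j$ for $1\le j\le J$.

If $\omega\ge h$, then $S_j\le h^{p+j-1}\le E$.

If $\omega<h$, Proposition 2 gives $\|e\|\lesssim h$. By (3), $x_h$ lies in the interior of $\mathcal B\cap\mathcal X_{h,p}$, so Proposition 4 applies. We only need $S_j\le h^{(q_j+1)/2}$. This is clear when $q_j<2s_j$. When $q_j=2s_j$, we have $j=J$ and $S_J\le h^{3s_J}/\omega\le h^{s_J+1/2}$. ∎

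**Theorem 2 (Order Barrier).** *Assume (A.1)–(A.5). Then $|\alpha-\bar\alpha|<1$, and the following hold.*

*(a) If $\alpha<p$, there are $c,h_0,\omega_0>0$ such that every critical point and every discrete minimizer satisfies*
$$\|x_h-x^\star\|\ge c\,h^\alpha\qquad\text{for all }h\le h_0,\ \ 0<\omega\le\omega_0,\ \ 0\le\tau\le\omega.$$

*(b) There is $\alpha'>\bar\alpha-1$ such that, with $\omega=h^{\alpha'}$, every discrete minimizer satisfies $\|x_h-x^\star\|_{\mathcal X}\lesssim h^{\alpha'}$.*

*(c) If (A.6) holds and $\omega=Kh^\alpha$, every discrete minimizer satisfies $\|x_h-x^\star\|_{\mathcal X}\lesssim h^\alpha$.*

*Proof.* The definition of $\bar\alpha$ is equivalent to $p+(p-\bar\alpha)m/n=\frac32\bar\alpha$. Consequently,
$$s_j\ge\bar\alpha\ \Longrightarrow\ q_j\le\tfrac32\bar\alpha,\qquad s_j\le\bar\alpha\ \Longrightarrow\ q_j>\tfrac32\bar\alpha-1.\tag{11}$$
For $s_j=\lceil\bar\alpha\rceil$, the first implication gives $j\le J$ and $\alpha\le\lceil\bar\alpha\rceil$. The second shows that every term in the minimum defining $\alpha$ exceeds $\bar\alpha-1$.

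(a) If $\|e\|_\infty\ge\delta$, then (3) gives $\|e\|\gtrsim h^{1/2}$, which suffices. Otherwise $x_h$ is a critical point in $\mathcal B$. Let $j$ attain the minimum defining $\alpha$, and write $s=s_j$, $q=q_j$. Since $\alpha<p$, we have $j\ge1$. Proposition 4 and $\omega\le E$ give
$$E\gtrsim\min\{h^s,\ h^{q-s/2},\ h^{(q+1)/2}\}.$$
If $q<2s$, then $(q+1)/2\le s$. If $q=2s$, then $(q+1)/2\le q-s/2$, because $s\ge1$. In both cases $E\gtrsim h^\alpha$. Proposition 3 gives $\|e\|+h^p\gtrsim h^\alpha$, and the term $h^p$ is absorbed.

(b) Choose $j$ with $s_j=\lfloor\bar\alpha\rfloor\ge1$, and put $\alpha':=\min\{s_j,\frac23q_j\}$. Then $\alpha'>\bar\alpha-1$ by (11), and Proposition 1 gives the bound.

(c) For each $j\le J$, either $s_j\ge\alpha$ or $2q_j-s_j\ge2\alpha$. Hence $S\le h^\alpha$. Proposition 2 applies because $\alpha\le p\le\kappa$. ∎

**Remark 1.** It is suggested in [12] that $\omega$ be matched to the approximation order of the finite element space. Suppose that $\omega\asymp h^p$, and apply Proposition 4 with the largest $j$ such that $2(q_j-s_j)\le p$. This limits the order to $\frac{n+2m}{2n+2m}\,p+O(1)$, which is below $\alpha$ for large $p$.

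**Remark 2.** The order $p$ can be recovered by keeping degree $p$ for the control and giving the state a degree $q\ge3p/2$. The state alone can then cancel the first $q$ Taylor coefficients in Lemma 3(a). The proofs of Lemma 4 and Proposition 1 give $\|e\|_{\mathcal X}\lesssim\omega+h^p+h^q/\sqrt\omega$, which is $O(h^p)$ for $\omega=h^p$.

We next compare the error with the two accuracy measures used in [11]. The definition of $J$ gives
$$\kappa=\frac{2n+2m}{2n+m}\,p+O(1),\qquad s_J=\frac\kappa2+O(1).$$

**Corollary 1 (Gap and Residual versus Error).** *Assume (A.1)–(A.5), $J\ge1$ and $\omega=h^\kappa$. Every discrete minimizer satisfies*
$$|F(x_h)-F(x^\star)|+r(x_h)^{1/2}\lesssim h^\kappa,\qquad h^{s_J+1/2}\lesssim\|z_h-z^\star\|\lesssim h^{\kappa/2}.$$

*Proof.* Proposition 1 with $j=J$ gives $\|e\|_{\mathcal X}^2\lesssim\omega$ and $\|\rho\|\lesssim\omega$. Hence $\|G(x_h)\|\lesssim\omega$, and
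$$F(x_h)-F(x^\star)=D(x_h)-\langle\mu,G(x_h)\rangle=O(\omega).$$
By (3), $x_h$ is a critical point, and Proposition 4 gives $E\gtrsim h^{s_J+1/2}$. Gronwall's inequality gives $\|e_y\|\lesssim\|e_z\|+\|G(x_h)\|$, so $E\lesssim\|e_z\|+h^p$. The term $h^p$ is absorbed because $s_J+1/2<p$. ∎

### 4.4. Numerical Quadrature

In [11] it is proposed to evaluate the integrals with $2p$ Gauss–Legendre points per interval. This does not remove the barrier.

**Proposition 5 (Barrier under Quadrature).** *Theorem 2(a) holds for the critical points of the functional obtained from $\Phi$ by Gauss–Legendre quadrature with a fixed number of at least $2p$ points per interval.*

*Proof.* Replace the $L^2$ norms and scalar products by their quadrature versions in Lemmas 2, 3 and 5, and in the arguments for critical points in Propositions 3 and 4. Only the first part of Lemma 4 is needed there, and it does not involve $L^2$.

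Apart from integration by parts, these proofs use three properties of the norm: the Cauchy–Schwarz inequality, the bound by the supremum norm, and its values on polynomials of degree at most $q_j$. The first two persist. So does the third, because $q_j\le2s_j\le2p-2$ for $1\le j\le J$, so the rule integrates the squares of these polynomials exactly.

Integration by parts occurs in two places. In Lemma 2, through (2), it now leaves the quadrature error for $\frac{d}{dt}(\lambda\cdot\eta)$. The rule has order at least $4p$, and differentiating $\eta$ costs at most a factor $h^{-p}$. This error is therefore $O(h^{3p}\|\xi\|)$, which is absorbed in $E\|\xi\|$. In Proposition 3, the quadrature errors for $\frac d{dt}(\varphi\cdot e_y)$ and $\lambda\cdot\varphi$ are likewise $O(h^{3p})$.

Finally, the exact and discrete norms of $e$ differ by $O(h^{p+1})$, since they agree on the piecewise polynomial $e-R_t$. ∎

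## 5. Example: A Chain of Integrators

Let $m=1$ and $n>p/2$, and consider the convex problem
$$
\min\int_0^1\Big(\tfrac12\big(z-\exp(t)-1+t\big)^2+y_{[n]}\Big)dt
$$
subject to
$$y(0)=0,\qquad\dot y_{[i]}=y_{[i+1]}\ \ (i<n),\qquad\dot y_{[n]}=z,\qquad z\ge0.$$
Assumptions (A.1)–(A.3) hold with $z^\star=\exp(t)$ and $\lambda=(0,\dots,0,t-1)$. We have $J=\lfloor p/2\rfloor<n$.

If $\xi\in V_j$ and $L\xi=O(\theta^p)$, then $L\xi=w\theta^p$, where
$$w_{[n-b]}=-\zeta^{(p-b)}(0)/p!\qquad\text{for }0\le b<\min\{j,n\}.$$
The other components of $w$ vanish. Thus $M_{j,p+1}$ is injective for $j\le n$ and onto for $j\ge n$. Also $q_j=p$ for $j<n$, and $q_j=p+1$ for $n\le j\le p$. This proves (A.4) and (A.6).

For $R_t+\xi$ the same formula holds with $z^\star(t+\theta)+\zeta$ in place of $\zeta$, and the remaining components do not depend on $\xi$. Passing from $V_j$ to $V_{j+1}$ frees one more component. Hence, for $j\le J$,
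$$d_{j,p}(t)^2-d_{j+1,p}(t)^2=\big(\exp(t)/p!\big)^2>0.$$
This proves (A.5).

By Theorem 2, the best order of PBF on this problem is exactly
$$\alpha=\min_{0\le j\le p/2}\max\Big\{p-j,\ \frac{p+j}2\Big\}.$$
For the double integrator it is $3/2$ with quadratic elements and $2$ with cubic elements.

## 6. Conclusions

On generic smooth problems, PBF loses asymptotically the fraction $n/(3n+2m)$ of its approximation order, even with the best choice of parameters. Under (A.6), the choice $\omega=Kh^\alpha$ attains the best order whenever $\alpha<p$. A smaller $\omega$ can improve the gap and the residual while making the control less accurate.

The analysis covers explicit differential equations with initial conditions, inactive inequalities and the discontinuous control elements used in the theory of [11]. Without (A.6), it locates the best order only within distance one of $\bar\alpha$. The upper bounds assume exact integration. Continuous control elements and terminal constraints are not treated.

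## Appendix A. Genericity of the Rank Conditions

**Stability.** Assumptions (A.4) and (A.6) ask for maximal rank on a compact set. They therefore persist under perturbations of $A,B,x^\star$ that are small in $C^{q_p+1}$. The same is true of (A.5): at a normal level, $d_{j,q_j}$ is continuous in these data, and $d_{j+1,q_j}$ is upper semicontinuous because $M_{j+1,q_j}$ is onto.

**Density.** Start from any problem satisfying (A.1)–(A.3). Let $P(t)\in\mathbb R^{n\times m}$ and $v(t)\in\mathbb R^n$ be polynomials of degree at most $q_p+1$. Define
$$
\begin{aligned}
\tilde g(y,z,t)&:=g(y-v,z,t)+\dot v+P(z-z^\star),\\
\tilde f(y,z,t)&:=f(y-v,z,t)+\lambda\cdot P(z-z^\star),
\end{aligned}
$$
and $\tilde y_0:=y_0+v(0)$. The new Hamiltonian is $H(y-v,z,t)-\lambda\cdot\dot v$. Hence $(y^\star+v,z^\star)$ satisfies (A.1) and (A.2) with the same costate. The matrix $A$ is unchanged, and $B$ becomes $B+P$. Assumption (A.3) persists for small $P$.

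**Proposition 6 (Genericity).** *Fix $t_\circ\in\Omega$. For almost every $(P,v)$, the perturbed problem satisfies (A.4) and (A.5), and all levels are normal at $t_\circ$.*

*Proof.* Let $1\le j\le p$ and $p<q\le q_p+1$; the map $M_{j,p}$ is always onto. For $\zeta=\sum_{i=s_j+1}^p\zeta_i\theta^i$, there is a unique $\eta$ such that $(\eta,\zeta)\in V_j$ and $L(\eta,\zeta)=O(\theta^p)$. Thus $M_{j,q}$ is onto, or injective, exactly when the same holds for the map from $\zeta$ to the Taylor coefficients $(w_p,\dots,w_{q-1})$ of $L(\eta,\zeta)$.

Let $B_l$ be the Taylor coefficients of $B+P$ at $t$. Then
$$w_k=-\sum_i(B_{k-i}+Z_{k,i})\,\zeta_i,\tag{12}$$
where $Z_{k,i}$ is linear in $B_0,\dots,B_{k-i-1}$. At each $t$, the coefficients $B_l$ that occur can be varied freely through $P$.

*Surjectivity.* If the map is not onto, a unit covector $\ell=(\ell_p,\dots,\ell_{q-1})$ annihilates its range. This imposes $mj$ affine equations on $P$. They are independent: if $k$ is the largest index with $\ell_k\ne0$, then by (12) the equations for the index $i$ involve $\ell_k^{\mathsf T}B_{k-i}$ and otherwise only lower coefficients.

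The triples $(P,t,\ell)$ solving these equations therefore form a manifold of dimension $\nu+n(q-p)-mj$, where $\nu$ is the dimension of the space of $P$. Its projection to that space has measure zero if $mj>n(q-p)$. Since $m(j+1)>n(q_j-p)$, this proves (A.4). With $t=t_\circ$ fixed, the dimension drops by one, and $mj\ge n(q-p)$ suffices.

*Injectivity at $t_\circ$.* If a unit vector $\zeta$ lies in the kernel, let $i$ be the smallest index with $\zeta_i\ne0$. The equation $w_k=0$ involves $B_{k-i}\zeta_i$ and otherwise only lower coefficients. This gives $n(q-p)$ independent equations, while $\zeta$ ranges over a sphere of dimension $mj-1$. The exceptional set of $P$ thus has measure zero if $n(q-p)\ge mj$.

For almost every $P$, all these maps $M_{j,q}(t_\circ)$ therefore have maximal rank. In particular, all levels are normal at $t_\circ$.

*The strict inequality.* Fix such a $P$, and let $1\le j\le J$ and $q=q_j$. Let $W$ be the space of vectors $w$ with $L\xi=w\theta^q+O(\theta^{q+1})$ for some $\xi\in V_j$. Define $W'\supset W$ in the same way from $V_{j+1}$. The ranks give
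$$\dim W=np+mj-nq<n,\qquad\dim W'=\min\{n,\dim W+m\}>\dim W.$$
If $w_\circ$ is any coefficient admissible in the definition of $d_{j,q}(t_\circ)$, then
$$d_{j,q}(t_\circ)=\operatorname{dist}(w_\circ,W),\qquad d_{j+1,q}(t_\circ)=\operatorname{dist}(w_\circ,W').$$
These are equal only if the projection of $w_\circ$ onto the nonzero space $W'\cap W^\perp$ vanishes.

This projection is an affine function of $v$. Adding $w\,(t-t_\circ)^{q+1}/(q+1)$ to $v$ changes $LR_{t_\circ}$ by $-w\theta^q+O(\theta^{q+1})$, so the function is not constant. It is therefore nonzero for almost every $v$. ∎

**All six assumptions together.** For any $n,m,p$, take
$$g=\dot v+P(z-\mathbf 1),\qquad f=\tfrac12|z-\mathbf 1|^2+\lambda\cdot g+\dot\lambda\cdot y,\qquad\lambda=(t-t_E)\mathbf 1,\qquad y_0=v(0).$$
Then $x^\star=(v,\mathbf 1)$ satisfies (A.1)–(A.3) on any horizon. Choose $(P,v)$ as in Proposition 6, and pose the problem on a short interval around $t_\circ$, shifted to start at zero. All levels remain normal on this interval, so (A.4)–(A.6) hold as well.
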